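# Optimal Sample Complexity of Low Cost Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Bipartite ranking with a pairwise loss involves a quadratic number of training pairs. Gultekin and Paisley proposed minimizing the pairwise squared loss on a random subsample of pairs, and proved a risk bound of inverse square root order. We determine the sample complexity of their algorithm up to universal constants, jointly in the dimension, norm bounds, class sizes, accuracy and confidence. With one pair per minority sample, its excess risk decays inversely with the size of the minority class. We also determine the optimal complexity among all algorithms that return a linear ranker, including those that select pairs adaptively. The two complexities agree unless both the dimension and the norm bound are exponential in the inverse accuracy. The lower bound also closes a gap in bounded linear regression left by Shamir and by Vaškevičius and Zhivotovskiy.

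## 1 Introduction

Many prediction tasks call for an ordering of the inputs in which the positive ones come first. This is the bipartite ranking problem. Its losses are defined on positive-negative pairs, so a learner has two resources to account for: the samples it collects and the pairs it processes. Gultekin and Paisley [1] showed that, for the squared loss, a small fraction of the pairs is enough. In this paper we find how much of each resource is necessary and sufficient.

### 1.1 Problem Setup

The sample set $\mathcal N$ consists of $N_1$ draws $x_i^1\sim\mathcal D^1$ and $N_0$ draws $x_j^0\sim\mathcal D^0$, all independent. Let $n=\min\{N_0,N_1\}$. A pair is described by a vector $z=\Psi(x^1,x^0)\in\mathbb R^D$, the standard choice being $z=x^1-x^0$. For a distribution $Q$ of $z$, write $Qf=\int f\,dQ$ and
$$R_Q(w)=\tfrac12\,Q(1-w^\top z)^2,\qquad \Sigma_Q=Q\,zz^\top .$$
Let $P$ be the law of $z$ under $\mathcal D^1\otimes\mathcal D^0$, and set $R=R_P$ and $\Sigma=\Sigma_P$. Let $w_\star$ minimize $R$ over $\mathcal W=\{w:\|w\|\le W_*\}$. The excess risk is $\mathcal E(w)=R(w)-R(w_\star)$.

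We study the two algorithms of [1], without modification.

> **Algorithm 1 (BBR).** Let $P_N$ be the empirical distribution of all $N_1N_0$ pairs. Return a minimizer $w_N$ of $R_N:=R_{P_N}$ over $\mathcal W$.
>
> **Algorithm 2 (LCBR).** Draw $S$ pairs uniformly with replacement, and let $P_S$ be their empirical distribution. Return a minimizer $w_S$ of $R_{P_S}$ over $\mathcal W$.

**Assumptions:** As in [1], $\|x\|\le X_*$ and $\|\Psi\|\le2X_*$. Put $B=2X_*W_*$. After rescaling, $\|z\|\le1$ and $\mathcal W$ has radius $B$. Minimizers need not be unique, and our bounds cover all of them. Throughout, $0<\epsilon\le\min\{1,B\}$ and $0<\delta\le1/2$. The letters $c,C$ denote positive universal constants.

Our results are stated in terms of
$$M_1=\min\Big\{\frac{(1+B)^2D}{\epsilon},\frac{B^2}{\epsilon^2}\Big\},\qquad M_2=\min\Big\{\frac{(1+B)^2}{\epsilon},\frac{B^2}{\epsilon^2}\Big\},$$
$$M=M_1+M_2\log\frac1\delta,\qquad M^+=M+\frac{B^2}{\epsilon}\log\min\{D,1+B\}.$$
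For $B\ge1$ this simplifies to
$$M\asymp\frac{B^2}{\epsilon}\Big(\min\Big\{D,\frac1\epsilon\Big\}+\log\frac1\delta\Big).$$
For every $B$ we have
$$M\ge \frac{B^2}{\epsilon}\min\{D,1/\epsilon\}.\tag{1}$$
Hence $M^+\le2M$ unless both $D$ and $1+B$ exceed $e^{1/\epsilon}$.

The table lists worst-case requirements for excess risk $\epsilon$ with probability $1-\delta$, up to constants. Its first row is written for $B\ge1$.

| | Minority samples $n$ | Pairs $S$ |
|---|---|---|
| LCBR, sufficient [1, Theorem 3] | $\frac{B^4}{\epsilon^2}\big(D\log\frac B\epsilon+\log\frac1\delta\big)$ | $\frac{B^4}{\epsilon^2}\log\frac D\delta$ |
| LCBR, necessary and sufficient (Theorems 3, 5) | $M^+$ | $M^+$ |
| Best algorithm returning a linear ranker (Theorems 4, 5) | $M$ | $M$ |

Sections 2 and 3 prove the upper bounds for BBR and LCBR, and Section 4 proves the lower bounds. Section 5 reviews related work, Section 6 discusses computation, and Section 7 concludes.

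## 2 Batch Bipartite Ranking (BBR)

We begin with the all-pairs algorithm, using an argument that will carry over to the subsample.

**Theorem 1.** If $n\ge CM^+$, then $\mathcal E(w_N)\le\epsilon$ with probability at least $1-\delta$.

The bounds in [1] depend on the label skew through $N_1N_0/(N_1+N_0)$. This lies between $n/2$ and $n$, so the role of the skew is unchanged. The gain is in $\epsilon$, $B$ and $D$.

The pairs are dependent, and we isolate the one property of them that the proof needs. A random distribution $Q$ has *effective size $m$ for $P$* if $\mathbb EQ=P$ and
$$\mathbb E\operatorname{tr}\exp\{m(Q-P)F\}\le\operatorname{tr}\exp\{4m\,PF^2\}\tag{2}$$
for every measurable function $F(z)$ with values in the symmetric matrices of any fixed order and $\|F\|\le1$.

In the next two lemmas $P$ may be any distribution on the unit ball. For $\lambda>0$ define
$$\Sigma_\lambda=\Sigma+\lambda I,\qquad d_\lambda=\max\{1,\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\}.$$

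**Lemma 1.** Let $Q$ have effective size $m$ for $P$.

(i) If $m\lambda\ge64$, then $\Sigma-\Sigma_Q\preceq\frac12\Sigma_\lambda$ with probability at least $1-2d_\lambda e^{-m\lambda/64}$.

(ii) Let $\zeta(z)$ be a vector with $\|\zeta\|\le L$, $P\zeta\zeta^\top\preceq\nu I$ and $P\|\zeta\|^2\le V$, where $L,\nu>0$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|(Q-P)\zeta\|\le9\sqrt{\frac{V+\nu t}{m}}+\frac{6Lt}{m}.$$

We prove this in the appendix. It leads to a risk bound that needs no covering numbers.

**Lemma 2.** Let $Q$ have effective size $m$ for $P$, and let $\hat w$ minimize $R_Q$ over $\mathcal W$.

(i) Fix $\lambda$ with $m\lambda\ge64\log(4d_\lambda/\delta)$, and let $V_\lambda=\min\{(1+B)^2d_\lambda,\,2R(w_\star)/\lambda\}$. With probability at least $1-\delta$,
$$\mathcal E(\hat w)\le200\,\frac{V_\lambda+(1+B)^2\log(4/\delta)}{m}+6\lambda B^2.\tag{3}$$

(ii) If $m\ge CM^+$, then $\mathcal E(\hat w)\le\epsilon$ with probability at least $1-\delta$.

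**Proof.** Let $t=\log(4/\delta)$, so that $1\le t\le3\log(1/\delta)$.

(i) Define
$$v=\hat w-w_\star,\quad \xi=1-w_\star^\top z,\quad g=(Q-P)(\xi z),\quad a=-v^\top P(\xi z).$$
The first-order conditions for $w_\star$ and $\hat w$ give $a\ge0$ and $a+v^\top\Sigma_Qv\le v^\top g$. Expanding the square gives
$$\mathcal E(\hat w)=a+\tfrac12v^\top\Sigma v\ge\tfrac12v^\top\Sigma v.\tag{4}$$
Since $\|v\|\le2B$, on the event of Lemma 1(i) we have $v^\top\Sigma_Qv\ge\frac12v^\top\Sigma v-2\lambda B^2$. Therefore
$$\begin{aligned}\mathcal E(\hat w)&\le v^\top g+2\lambda B^2\\&\le\|\Sigma_\lambda^{-1/2}g\|^2+\tfrac14v^\top\Sigma_\lambda v+2\lambda B^2\\&\le\|\Sigma_\lambda^{-1/2}g\|^2+\tfrac12\mathcal E(\hat w)+3\lambda B^2.\end{aligned}$$

Now apply Lemma 1(ii) to $\zeta=\xi\,\Sigma_\lambda^{-1/2}z$. As $|\xi|\le1+B$ and $P\xi^2=2R(w_\star)$, we may take $L=(1+B)/\sqrt\lambda$, $\nu=(1+B)^2$ and $V=V_\lambda$. The condition $m\lambda\ge64t$ gives $6Lt/m\le\sqrt{\nu t/m}$. Thus
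$$\|\Sigma_\lambda^{-1/2}g\|^2\le100(V_\lambda+\nu t)/m.$$
The two events fail with total probability at most $\delta/2+\delta/4$, which proves (3).

(ii) There are two cases.

*Case $\epsilon\le B^2$.* Here $(1+B)^2\epsilon\le4B^2$, so $M_2\ge(1+B)^2/(4\epsilon)$. Take $\lambda=\epsilon/(12B^2)$. Since $\operatorname{tr}\Sigma\le1$,
$$d_\lambda\le\min\{D,12B^2/\epsilon\}\le12\min\{D,1+B\}^2\min\{D,1/\epsilon\}.$$
By (1), the condition on $\lambda$ in part (i) holds once $m\ge CM^+$. Also $2R(w_\star)\le2R(0)=1$, so $V_\lambda\le12\epsilon M_1$. Each of the two terms in (3) is then at most $\epsilon/2$.

*Case $B^2<\epsilon\le B$.* Here $B<1$ and $M_2=B^2/\epsilon^2$. Regard $\zeta=(z,zz^\top)$ as a vector, with $L^2=\nu=V=2$. For $w\in\mathcal W$,
$$|R(w)-R_Q(w)|=\big|\langle(w,-\tfrac12ww^\top),(Q-P)\zeta\rangle\big|\le2B\|(Q-P)\zeta\|.$$
By Lemma 1(ii), with probability at least $1-\delta$ we have $\mathcal E(\hat w)\le4B(18\sqrt{t/m}+9t/m)$. This is at most $\epsilon$ when $m\ge CB^2t/\epsilon^2$. $\square$

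**Proof of Theorem 1.** We show that $P_N$ has effective size $m$ for every integer $m\le n$. We use a consequence of Lieb's theorem [5]: for a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}.$$
Let $\phi(x)=e^x-1$. Recall that $\operatorname{tr}\exp$ is monotone and convex, and that $\log A\preceq A-I$. For independent $z_1,\dots,z_m\sim P$ and bounded $F$, applying the inequality $m$ times gives
$$\mathbb E\operatorname{tr}\exp\Big\{H+\sum_{s=1}^mF(z_s)\Big\}\le\operatorname{tr}\exp\{H+mP\phi(F)\}.\tag{5}$$

Following Hoeffding [4], write $mP_NF$ as the average, over all sets of $m$ pairs with no sample in common, of the sum of $F$ over the set. Each such set is an i.i.d. sample from $P$. Convexity and (5) give
$$\mathbb E\operatorname{tr}\exp\{H+mP_NF\}\le\operatorname{tr}\exp\{H+mP\phi(F)\}.\tag{6}$$
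Taking $H=-mPF$ and using $\phi(x)\le x+x^2$ on $[-1,1]$ yields (2). Lemma 2(ii) completes the proof. $\square$

## 3 Low Cost Bipartite Ranking (LCBR)

LCBR has two sources of randomness, the samples and the choice of pairs. In [1] they are treated separately and combined by the triangle inequality. Here we treat them together, by showing that the moment bound (2) survives subsampling.

**Lemma 3.** Given $\mathcal N$, the distribution $P_S$ has effective size $S$ for $P_N$. Unconditionally, it has effective size $\min\{n,S\}$ for $P$.

**Proof.** Unbiasedness is clear in both cases. Given $\mathcal N$, the sampled pairs are i.i.d. from $P_N$. For $m\le S$, write $mP_SF$ as the average of the sums of $F$ over all $m$-element subsets of the draws. Convexity and (5) give
$$\mathbb E\big[\operatorname{tr}\exp\{H+mP_SF\}\mid\mathcal N\big]\le\operatorname{tr}\exp\{H+mP_N\phi(F)\}.$$
The choice $m=S$, $H=-SP_NF$ proves the first claim.

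For the second, take $m=\min\{n,S\}$ and $H=-mPF$, and apply (6) to $\phi(F)$:
$$\mathbb E\operatorname{tr}\exp\{m(P_S-P)F\}\le\operatorname{tr}\exp\{mP[\phi(\phi(F))-F]\}.$$
The Taylor series of $\phi(\phi(x))-x$ starts at $x^2$ and has nonnegative coefficients. Their sum is $e^{e-1}-2<4$. Hence $\phi(\phi(F))-F\preceq4F^2$ when $\|F\|\le1$. $\square$

We first compare LCBR with BBR on the training objective.

**Theorem 2.** Fix any $\mathcal N$. If $S\ge CM^+$, then $R_N(w_S)-R_N(w_N)\le\epsilon$ with probability at least $1-\delta$ over the subsample.

**Proof.** By Lemma 3, we may apply Lemma 2(ii) with $P_N$ in place of $P$ and $Q=P_S$. $\square$

Our main upper bound concerns the actual risk.

**Theorem 3.** Let $m=\min\{N_0,N_1,S\}$. If $m\ge CM^+$, then
$$\Pr\big(R(w_S)-R(w_\star)>\epsilon\big)\le\delta.$$
Moreover, for any $m$ and any fixed $\lambda$ with $m\lambda\ge64\log(4d_\lambda/\delta)$, the bound (3) holds for $w_S$ with probability at least $1-\delta$.

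**Proof.** By Lemma 3, $P_S$ has effective size $m$ for $P$. Apply Lemma 2. $\square$

Choosing $\lambda=64\log(4D/\delta)/m$ gives
$$R(w_S)-R(w_\star)\le C(1+B)^2\,\frac{D+\log(1/\delta)}{\min\{N_0,N_1,S\}}.$$
Thus $S=n$ pairs achieve a $1/n$ rate, with no condition on the noise or on the smallest eigenvalue of $\Sigma$. The bound (3) improves further when the spectrum of $\Sigma$ decays or $R(w_\star)$ is small. Also, $M^+$ stays bounded as $D\to\infty$.

## 4 Lower Bounds

We now ask whether a better choice of pairs, or of estimator, could lower the cost. In this section $\Psi(x^1,x^0)=x^1-x^0$.

A *budget-$S$ algorithm* selects at most $S$ index pairs, possibly adaptively and at random. It observes both samples of each pair and returns any $\hat w\in\mathbb R^D$. Taking $S=N_1N_0$ allows full access to the data. The algorithm is *$(\epsilon,\delta)$-accurate* if $\Pr(\mathcal E(\hat w)>\epsilon)\le\delta$ for all class-conditionals supported on $\{\|x\|\le X_*\}$. As before, $m=\min\{N_0,N_1,S\}$.

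**Theorem 4.** Let $\epsilon\le2^{-12}\min\{1,B\}$ and $\delta\le1/8$. If an $(\epsilon,\delta)$-accurate budget-$S$ algorithm exists, then $m\ge cM$.

The main point is the product $B^2D$ in $M_1$, which appears although the best ranker has risk at most $1/2$. In our construction a frequent short vector forces one weight to be of order $B$. That weight creates residuals of order $B$ on rare vectors, and only the rare vectors carry information about the other weights.

**Proof.** Rescale so that $X_*=1$ and $W_*=b:=B/2$. Let $P$ be any law on the unit ball. Place the majority class at the origin, and choose the minority class so that $z\sim P$. The algorithm sees at most $m$ distinct minority samples. We can simulate it from $m$ i.i.d. draws from $P$, by assigning the next unused draw to each newly requested minority index. It therefore suffices to consider randomized estimators based on $m$ i.i.d. draws.

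We use the following standard facts [6].

- The two error probabilities of any test sum to at least $1-\mathrm{TV}$.
- $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.
- Two random signs with means $\gamma$ and $-\gamma$, where $0\le\gamma\le1/2$, have $\mathrm{KL}=\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$.

*Step 1: $m\ge cM_2\log(1/\delta)$.*

(a) Suppose $b\ge1$. We adapt the one-dimensional example of [2]. Let $p=64\epsilon/(1+b)^2$. Let $P_0$ put mass $pb^2$ on $e_1/b$ and the rest on $0$. Obtain $P_1$ by moving mass $p$ from $0$ to $-e_1$. The excess risks are
$$\mathcal E_0(w)=\tfrac p2(w_1-b)^2,\qquad\mathcal E_1(w)=p\big(w_1-\tfrac{b-1}2\big)^2.$$
They are at most $\epsilon$ on intervals of radii $(1+b)/\sqrt{32}$ and $(1+b)/8$, whose centers are $(1+b)/2$ apart. The intervals are disjoint, so an accurate estimator yields a test. Since $P_1\le P_0$ away from $-e_1$,
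$$2\delta\ge1-\mathrm{TV}(P_0^m,P_1^m)\ge(1-p)^m\ge e^{-2pm}.$$
Hence $m\ge\frac{(1+b)^2}{128\epsilon}\log\frac1{2\delta}$.

(b) Suppose $b<1$. Let $\gamma=\max\{2\sqrt\epsilon,4\epsilon/b\}\le1/2$. For $\sigma=\pm1$, let $z\in\{\pm e_1\}$ have mean $\sigma\gamma e_1$. Then $R(w)=\frac12-\sigma\gamma w_1+\frac12w_1^2$. If $\sigma w_1\le0$, comparison with $\sigma\min\{b,\gamma\}e_1$ gives
$$\mathcal E(w)\ge\tfrac12\gamma\min\{b,\gamma\}\ge2\epsilon.$$
An accurate estimator thus identifies $\sigma$, so $2\delta\ge\frac12e^{-4m\gamma^2}$. Hence $m\ge\frac1{4\gamma^2}\log\frac1{4\delta}$.

Since $\delta\le1/8$, the claim follows in both cases.

*Step 2: $m\ge cM_1$.* Let
$$q=1+\frac b4,\qquad K=\min\Big\{D,\frac{b^2}{2^{12}q^2\epsilon}\Big\},$$
so that $M_1\asymp Kq^2/\epsilon$. If $K<2$, then $M_1\le Cq^2/\epsilon$, hence $M_1\le CM_2$ and Step 1 suffices. Otherwise set
$$k=\min\{D-1,\lfloor K\rfloor\}\ge K/2,\qquad p=\frac1{16q^2},\qquad\gamma=\sqrt{512\epsilon}\le\frac12.$$

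Label $k+1$ of the coordinates $0,1,\dots,k$. For $\sigma\in\{\pm1\}^k$, define $P_\sigma$ by
$$z=\begin{cases}a\,e_0&\text{with probability }1-p,\\[2pt] \frac12(\pm e_j-e_0)&\text{with probability }\frac p{2k}(1\pm\sigma_j\gamma),\quad j=1,\dots,k.\end{cases}$$
The number $a\in(0,1)$ is chosen below. Writing $r=1+w_0/2$ and completing the square in each $w_j$, we get
$$2R_\sigma(w)=h(w_0)+\frac pk\sum_{j=1}^k\Big(\frac{w_j}2-\sigma_j\gamma r\Big)^2,\tag{7}$$
where
$$h(w_0)=(1-p)(1-aw_0)^2+p(1-\gamma^2)r^2.$$

We choose $a$ so that $h$ is minimized at $w_0=b/2$, where $r=q$. We have
$$h'(b/2)=-2(1-p)\,a\,(1-ab/2)+p(1-\gamma^2)q.$$
This is positive at $a=0$. At $a=1/(4q)$ we have $ab/2\le1/2$, so it is at most $-\frac{15}{64q}+\frac1{16q}<0$. Take $a$ to be a root in between. It does not depend on $\sigma$.

By (7), $R_\sigma$ is minimized over $\mathbb R^D$ at $w_0=b/2$ and $w_j=2\sigma_j\gamma q$, with the other coordinates zero. This point lies in $\mathcal W$, because its squared norm is $b^2/4+2048k\epsilon q^2\le3b^2/4$.

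Since $h$ is quadratic,
$$h(w_0)-h(b/2)\ge p(1-\gamma^2)(r-q)^2\ge p\gamma^2(r-q)^2.$$
For every $w\in\mathbb R^D$ it follows that
$$\begin{aligned}2\mathcal E_\sigma(w)&\ge\frac pk\sum_{j=1}^k\Big[\gamma^2(r-q)^2+\Big(\frac{w_j}2-\sigma_j\gamma r\Big)^2\Big]\\&\ge\frac p{2k}\sum_{j=1}^k\Big(\frac{w_j}2-\sigma_j\gamma q\Big)^2.\end{aligned}$$

Let $\Delta$ be the fraction of $j\in\{1,\dots,k\}$ with $\operatorname{sign}(\hat w_j)\ne\sigma_j$, where $\operatorname{sign}(0)=1$. Then
$$\mathcal E_\sigma(\hat w)\ge\tfrac14p\gamma^2q^2\Delta=8\epsilon\Delta.$$
Accuracy therefore gives $\mathbb E_\sigma\Delta\le1/8+\delta\le1/4$ for every $\sigma$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(P_\sigma^m,P_{\sigma'}^m)\le4mp\gamma^2/k$. Averaging the testing bound over all such pairs, as in Assouad's lemma, gives
$$\frac14\ge2^{-k}\sum_\sigma\mathbb E_\sigma\Delta\ge\frac12\Big(1-\sqrt{2mp\gamma^2/k}\Big).$$
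Hence $m\ge k/(8p\gamma^2)=kq^2/(256\epsilon)\ge cM_1$. $\square$

Theorems 3 and 4 match whenever $M^+\le2M$. The next result settles the remaining range: the logarithmic term is necessary for LCBR, and another algorithm avoids it.

**Theorem 5.** (i) Let $\epsilon,\delta$ be as in Theorem 4. If LCBR is $(\epsilon,\delta)$-accurate under some rule for breaking ties, then $m\ge cM^+$. The same holds for BBR with $m=n$.

(ii) If $m\ge CM$, there is an $(\epsilon,\delta)$-accurate budget-$S$ algorithm with output in $\mathcal W$.

**Proof.** (i) We use the scaling and simulation above, together with a coupon collector argument as in [3, Proposition 2.3]. Let $k=\min\{D,\lfloor b\rfloor\}$. If $k\le3$, then $\min\{D,1+B\}\le9$. By (1) we then have $M^+\le4M$, and Theorem 4 applies.

Suppose $k\ge4$, and let $p=4\epsilon/b^2$. Put mass $p/2$ on each of $\pm e_1,\dots,\pm e_k$, mass $1/2$ on $u=\frac{\epsilon}{bk}\sum_{j\le k}e_j$, and the rest on $0$. On $\mathcal W$ we have $|w^\top u|\le\epsilon$, so
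$$\mathcal E(w)\ge R(w)-R(0)\ge\frac p2\sum_{j\le k}w_j^2-\frac\epsilon2.$$

Suppose the pairs used contain $u$ but, for some $j\le k$, neither $e_j$ nor $-e_j$. The empirical risk depends only on $w_1,\dots,w_k$, and on $\mathcal W$ it is strictly decreasing in $w_j$. Every minimizer therefore has $\sum_{i\le k}w_i^2=b^2$, and so has excess risk at least $3\epsilon/2$.

Let $U$ count the $j\le k$ for which neither of $\pm e_j$ occurs among the $m$ draws. These events are pairwise negatively correlated, since $(1-2p)^m\le(1-p)^{2m}$. Chebyshev's inequality gives
$$\Pr(U=0)\le1/\mathbb EU\le e^{2pm}/k.$$
The first pair used equals $u$ with probability $1/2$, so $1/8\ge1/2-e^{2pm}/k$. Thus $m\ge\frac{b^2}{8\epsilon}\log\frac{3k}8$. Since $k\ge4$ and $\min\{D,1+B\}\le3k$, this bound and Theorem 4 give $m\ge cM^+$.

(ii) If $M^+\le2M$, use LCBR. Otherwise $B>1$ and $D>1/\epsilon$, so
$$M\ge B^2/\epsilon^2+(B^2/\epsilon)\log(1/\delta).$$
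In this range a standard online-to-batch argument suffices (cf. [7, 8]). Return to the scaling of Section 1. Take $m$ disjoint pairs $z_1,\dots,z_m$, and let $\ell_s(w)=\frac12(1-w^\top z_s)^2$. Run projected gradient descent on $\mathcal W$ from $w^{(1)}=0$ with step $\eta=\epsilon/4$, and return the average iterate $\bar w$.

Since $\|\nabla\ell_s\|^2\le2\ell_s$, telescoping $\|w^{(s)}-w\|^2$ gives, for all $w\in\mathcal W$,
$$\sum_s\big[\ell_s(w^{(s)})-\ell_s(w)\big]\le\frac{\|w\|^2}{2\eta}+\eta\sum_s\ell_s(w^{(s)}).$$
Taking $w=0$ shows that $\sum_s\ell_s(w^{(s)})\le m$. Taking $w=w_\star$ then shows that $Y_s=\ell_s(w^{(s)})-\ell_s(w_\star)$ satisfies
$$\sum_sY_s\le2B^2/\epsilon+\epsilon m/4.$$

Given the past, $Y_s$ has mean $\mathcal E(w^{(s)})$. Also $|Y_s|\le(1+B)|(w^{(s)}-w_\star)^\top z_s|$. By (4), which holds at every point of $\mathcal W$, its conditional second moment is at most $2(1+B)^2\mathcal E(w^{(s)})$.

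Let $\theta=1/(4(1+B)^2)$, so that $\theta|Y_s|\le1$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$ and conditioning successively,
$$\mathbb E\exp\Big\{\theta\sum_s\big[\tfrac12\mathcal E(w^{(s)})-Y_s\big]\Big\}\le1.$$
By Markov's inequality and convexity, with probability at least $1-\delta$,
$$\mathcal E(\bar w)\le\frac\epsilon2+\frac{4B^2}{\epsilon m}+\frac{8(1+B)^2\log(1/\delta)}{m}\le\epsilon.\qquad\square$$

The hard instances of Theorem 4 are also regression problems with constant response. This gives a consequence outside ranking.

**Corollary 1.** Consider squared loss regression in $\mathbb R^D$ from $m$ i.i.d. samples with $\|x\|\le1$ and $|y|\le1$. Measure excess risk against $\{\|w\|\le b\}$, where $b\ge1$. The minimax expected excess risk of estimators that return a linear predictor is of order
$$\min\Big\{1,\ \frac{b^2D}{m},\ \frac b{\sqrt m}\Big\}.$$

**Proof.** The upper bounds are known. The zero predictor has excess risk at most $1$. Constrained least squares has expected excess risk $O((1+b^2)D/m)$ [3, Eq. (3)]. Averaged online gradient descent has $O(b/\sqrt m+b^2/m)$ [7].

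For the lower bound, take $x=z$ and $y=1$ in Steps 1(a) and 2. Each of those laws has an unconstrained risk minimizer in the ball, so $\mathcal E\ge0$ on all of $\mathbb R^D$. Let $\delta=1/8$, and let $\epsilon$ be $c'$ times the displayed minimum. Then $M\ge m/c'$, so $m<cM$ for a small enough universal $c'$. By the proof of Theorem 4, one of those laws has $\Pr(\mathcal E(\hat w)>\epsilon)>1/8$. For that law, $\mathbb E\,\mathcal E(\hat w)\ge\epsilon/8$. $\square$

## 5 Related Work

BBR and LCBR are taken from [1], whose analysis rests on uniform convergence. Fast rates for ranking with all pairs are given in [9, 10], and stability bounds for pairwise learning in [11]. The LCBR objective is an incomplete U-statistic. For these, [12] obtains the inverse square root rate from linearly many pairs, and faster rates under a low-noise condition from a subquadratic number. The survey sampling schemes of [13] also attain the inverse square root rate from linearly many pairs. Scalar Bernstein inequalities for incomplete U-statistics appear in [14]. These works cover other losses or general kernels. We use the curvature of the squared loss to obtain the $1/n$ rate from $n$ pairs, with matching lower bounds.

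For independent data, upper bounds related to Lemma 2 are known [3, 7, 15, 16], and our split into a noise term and a covariance term follows [3, 15]. The proof of Lemma 1 adapts the intrinsic dimension argument of Minsker [17] (see also [5]) and the Gaussian smoothing of Catoni and Giulini [18]. Lemma 3 is what makes these tools apply to LCBR.

The closest lower bounds come from regression. In the setting of Corollary 1, Shamir [2] proved a lower bound of order $\min\{1,(b^2+D)/m,b/\sqrt m\}$ for $b\ge2$, and conjectured that least squares attains it. Vaškevičius and Zhivotovskiy [3] refuted this with a bound of order $D^{3/2}/m$ for least squares when $b\asymp\sqrt D$. The idea of placing large residuals on points of high leverage is theirs. Their bound concerns that one estimator, and leaves a gap to the upper bound $D^2/m$. For the same $b$ and $m\ge D^3$, Corollary 1 gives $D^2/m$ for every estimator that returns a linear predictor. Nonlinear predictors can attain $O(D/m)$ in regression [3, 19], so the restriction to linear outputs cannot be dropped there.

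## 6 Algorithmic Complexity

LCBR accumulates its moments in $O(SD^2)$ time and $O(D^2)$ space. By Theorems 3 and 5, raising $S$ beyond $n$ improves its worst-case sample complexity by at most a constant factor. An accumulation cost of $O(nD^2)$ is therefore enough, however large the majority class is. For a general $\Psi$, BBR costs $O(N_1N_0D^2)$. For difference features its moments can be computed from those of the two classes, in $O((N_1+N_0)D^2)$ time.

## 7 Conclusion

We have shown that LCBR needs $\Theta(M^+)$ pairs and minority samples, and that the optimum over algorithms returning a linear ranker is $\Theta(M)$. The two coincide whenever $\epsilon\log\min\{D,1+B\}\le1$. As in [1], the guarantees concern the pairwise squared risk. The optimality statements are worst-case, and additional pairs may still help on particular distributions.

## 8 Appendix: Proof of Lemma 1

(i) Let $\kappa=m\lambda/64\ge1$, $\tilde z=\Sigma_\lambda^{-1/2}z$ and $T=P\tilde z\tilde z^\top$. Then $\|\tilde z\|^2\le1/\lambda$, $0\preceq T\preceq I$ and $\operatorname{tr}T\le d_\lambda$.

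Take $F=-\frac\lambda{16}\tilde z\tilde z^\top$. It satisfies $\|F\|\le1$ and $4mPF^2\preceq\kappa T$. The matrix
$$Y=m(Q-P)F=4\kappa\,\Sigma_\lambda^{-1/2}(\Sigma-\Sigma_Q)\Sigma_\lambda^{-1/2}$$
has mean zero. By (2) and the convexity of $x\mapsto e^{\kappa x}-1$ on $[0,1]$,
$$\mathbb E\operatorname{tr}(e^Y-Y-I)\le\operatorname{tr}(e^{\kappa T}-I)\le d_\lambda e^\kappa.$$
The function $e^y-y-1$ is nonnegative, and is at least $e^y/2$ for $y\ge2$. If $\Sigma-\Sigma_Q\not\preceq\frac12\Sigma_\lambda$, then $Y$ has an eigenvalue above $2\kappa$, so $\operatorname{tr}(e^Y-Y-I)\ge e^{2\kappa}/2$. By Markov's inequality this has probability at most $2d_\lambda e^{-\kappa}$.

(ii) Let
$$A=V+\nu t,\qquad\theta=\min\Big\{\frac1{4L},\frac t{3\sqrt{mA}}\Big\},\qquad\tau^2=\frac{\theta^2}{t}.$$
Let $\psi$ clip a real number to $[-\frac12,\frac12]$. For a vector $G$ define
$$f_G=\psi(G^\top\zeta)+\tau^2\|\zeta\|^2,\qquad\Lambda(G)=m(Q-P)f_G-4mPf_G^2.$$
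Since $\tau^2\|\zeta\|^2\le1/16$, we have $|f_G|\le1$. The scalar case of (2) gives $\mathbb Ee^{\Lambda(G)}\le1$ for each $G$. Let $\pi=N(0,\tau^2I)$. By Fubini's theorem and Markov's inequality, $\int e^\Lambda d\pi\le e^t$ with probability at least $1-e^{-t}$. We work on this event.

For a unit vector $u$ let $\pi_u=N(\theta u,\tau^2I)$, so that $\mathrm{KL}(\pi_u,\pi)=t/2$. The change of measure inequality gives, for all $u$ simultaneously,
$$\int\Lambda\,d\pi_u\le\mathrm{KL}(\pi_u,\pi)+\log\int e^\Lambda d\pi\le\frac{3t}2.\tag{8}$$

Under $\pi_u$ we can write $G^\top\zeta=\alpha+y$. Here $\alpha=\theta u^\top\zeta$ satisfies $|\alpha|\le1/4$, and $y$ is a centered Gaussian with variance $\tau^2\|\zeta\|^2$. The clipping error satisfies
$$|\psi(\alpha+y)-(\alpha+y)|\le(|y|-\tfrac14)_+\le y^2.$$
It follows that
$$\alpha\le\int f_G\,d\pi_u\le\alpha+2\tau^2\|\zeta\|^2.$$
Using $|\psi(x)|\le|x|$ and $\tau^2\|\zeta\|^2\le1/16$, we also have
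$$\int f_G^2\,d\pi_u\le2\alpha^2+\tfrac{17}8\tau^2\|\zeta\|^2.$$
Substituting these bounds into (8) gives
$$\theta\,u^\top(Q-P)\zeta\le8\theta^2\nu+\tfrac{21}2\tau^2V+\frac{3t}{2m}\le\frac{11\theta^2A}t+\frac{3t}{2m}.$$
Maximizing over $u$ and inserting the value of $\theta$, we conclude that
$$\|(Q-P)\zeta\|\le\Big(\frac{11}3+\frac92\Big)\sqrt{\frac Am}+\frac{6Lt}m\le9\sqrt{\frac Am}+\frac{6Lt}m.\qquad\square$$
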